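\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}

\title[Long horizon limits with sign-changing discount factor]{Long horizon limits in stochastic optimal control with sign-changing discount factor: convergence or arbitrary dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OO}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\maketitle
\begin{abstract}
We consider a reflected diffusion with controlled drift in a smooth bounded domain of dimension at least two. The data are smooth, the discount factor changes sign, and the cost of control is independent of the state and uniformly convex with bounded Hessian. We prove that the finite horizon values have a limit (possibly $-\infty$) for all running and terminal costs if and only if the cost of control is an isotropic quadratic and the uncontrolled drift is a gradient. In every other case, by choosing only the running cost, the Hamilton-Jacobi-Bellman equation can be made to reproduce any finite dimensional vector field on an invariant manifold, up to a change of time scale and an arbitrarily small $C^1$ error.
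\end{abstract}

\section{Introduction}
When the discount factor is positive, the value of an infinite horizon control problem is the limit of the finite horizon values. This paper determines, for a discount factor of both signs, when the finite horizon values are guaranteed to have a limit at all. In \cite{bll,bll2}, Bertucci, Lasry and Lions solved the stationary problem for a quadratic cost of control, no uncontrolled drift, and a running cost above a certain negative constant. We show that their model lies on the exceptional side of a dichotomy.

Let $\OO\subset\R^d$, $d\ge2$, be a smooth, bounded and connected domain. The state solves
$$
dX_t=(b(X_t)+\alpha_t)dt+\sqrt2\,dW_t,\qquad X_0=x,
$$
with normal reflection on $\partial\OO$, where $\alpha$ is an adapted control. Given a discount factor $r$, a cost of control $\ell$, a running cost $g$ and a terminal cost $u_0$, the value with horizon $T$ is
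$$
u(T,x)=\inf_\alpha\mathbb E\left[\int_0^Te^{-\int_0^tr(X_s)ds}\big(\ell(\alpha_t)+g(X_t)\big)dt+e^{-\int_0^Tr(X_s)ds}u_0(X_T)\right].
$$
Set $H(p)=\sup_\alpha\{-\alpha\cdot p-\ell(\alpha)\}$. Under the assumptions listed at the end of this section, $u$ is the classical solution, starting from $u_0$, of the Hamilton-Jacobi-Bellman (HJB) equation
\begin{equation}\label{eq:HJB}
\begin{cases}
\partial_Tu+F(u)=g&\text{in }\OO,\\
\partial_\eta u=0&\text{on }\partial\OO,
\end{cases}
\qquad F(u):=ru-\Delta u-b\cdot\nabla u+H(\nabla u).
\end{equation}

We call the problem \emph{reversible} if $D^2H\equiv\gamma\Id$ for a constant $\gamma>0$ and $b$ is the gradient of a function on $\bar\OO$. All the feedback drifts $b-\nabla H(\nabla v)$ are then gradients. The problem of \cite{bll2} is reversible.

We call a vector field $Y\in C^1(\R^k;\R^k)$ \emph{realizable} if, for all $R,\eps>0$, there are a smooth running cost $g$, a number $\tau>0$, a $C^1$ embedding $\Psi:\{|y|\le R\}\to C^1(\bar\OO)$ and a vector field $\tilde Y$ with $\|\tilde Y-Y\|_{C^1(\{|y|\le R\})}<\eps$, such that
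$$
\dot y=\tilde Y(y),\ |y|<R\quad\Longrightarrow\quad T\mapsto\Psi(y(\tau T))\text{ solves \eqref{eq:HJB}}.
$$
In this definition $\OO$, $b$, $r$ and $H$ are fixed, and only the right hand side of \eqref{eq:HJB} is chosen.

We prove two results: i) if the problem is reversible, then $u(T,\cdot)$ always converges, to a stationary solution or to $-\infty$ (Theorem \ref{thm:rev}); ii) if it is not reversible, then every $C^1$ vector field, in every dimension $k$, is realizable (Theorem \ref{thm:main}). The second is the main one. For example, add to the model of \cite{bll2} any drift which is not a gradient, however small, or make one direction of control slightly more expensive than another. Then, for suitable costs $g$ and $u_0$, the value is a non-constant periodic function of the horizon, or a chaotic one. This happens although \eqref{eq:HJB} is a single uniformly parabolic equation whose semigroup is order preserving and concave.

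These solutions require a particular terminal cost, and they are not claimed to be stable: order preserving semiflows have no attracting cycle \cite{hirsch}. We also give no bound on $g$ and no information on its sign.

Section \ref{sec:rev} treats the reversible case. Section \ref{sec:crit} reduces ii) to a spectral property of the linearized operator. We establish this property for non-gradient drifts in Section \ref{sec:drift}, and for the other non-reversible problems in Section \ref{sec:general}.\\

Stationary equations with non-coercive zero order terms are studied in \cite{df,ps}, and first order equations with a sign-changing discount in \cite{jyz}. The closest result on Hamilton-Jacobi equations that we know is due to Wang, Yan and Zhao \cite{wyz}. They find periodic and chaotic solutions of a first order equation on the circle with a sufficiently negative constant discount. Their mechanism relies on characteristics, and their model is a mechanical one, for which viscosity produces a gradient flow.

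Realizing vector fields on center manifolds of scalar parabolic equations is a method of Pol\'a\v cik \cite{pol}, developed in \cite{pr,dp}. In those works the nonlinearity is designed to fit the vector field, whereas here the whole operator $F$ is imposed. We borrow from Vakulenko \cite{vak} the use of quadratic systems as an intermediate step, and from Colin de Verdi\`ere \cite{cdv} the idea of transplanting a transversally degenerate eigenvalue from a graph to a domain. See also \cite{bony} for non-real small eigenvalues of non-reversible diffusions. In economics, Boldrin and Montrucchio \cite{bm} proved that optimal \emph{trajectories} can be arbitrary. Their value functions are limits of contractions, while here it is the value function itself which fails to settle.\\

\textbf{Modelling comment and consequences in economics:}\\
In \cite{bll}, the stationary version of \eqref{eq:HJB}, with $H$ quadratic and isotropic, is the market clearing condition for a bubble asset with net revenue $g$. The drift $b$ of the economy is harmless for the stationary results of that paper. Now read $-T$ as calendar time, so that solutions of \eqref{eq:HJB} defined for all $T$ become time dependent prices. If $b$ is a gradient, Theorem \ref{thm:rev} excludes price cycles. If it is not, Corollary \ref{cor} gives a time independent net revenue for which positive prices cycle forever.\\

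Throughout, $b,r,g,u_0$ are smooth on $\bar\OO$, $\partial_\eta u_0=0$, and $r$ takes both signs in $\OO$. The function $\ell$ is smooth and $\Lambda^{-1}\Id\le D^2\ell\le\Lambda\Id$ for some $\Lambda\ge1$, so the same holds for $H$. Subtracting an affine function from $H$ only adds constants to $b$ and $g$, hence we assume $H(0)=0$ and $\nabla H(0)=0$. We write
$$
L[\beta]:=-\Delta-\beta\cdot\nabla+r,
$$
with Neumann conditions, and $\lambda_1$ stands for the principal eigenvalue.

\section{The case of a reversible problem}\label{sec:rev}

The following lemma holds for any $b$. It is the way in which the change of sign of $r$ enters the proof of ii), and it will be used in both parts of the paper.

\begin{lemma}\label{lem:sign}
Let $\OO'\subset\OO$ be a smooth connected open set in which $r$ takes both signs. As $\sigma$ ranges over the smooth positive functions on $\bar\OO'$, the principal Neumann eigenvalue of $L[b+\nabla\log\sigma]$ in $\OO'$ takes a positive value, a negative value and the value $0$.
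\end{lemma}

\begin{proof}
Let $\nu(s)$ and $h_s>0$ be the principal Neumann eigenvalue and eigenfunction of $-\Delta-b\cdot\nabla+sr$ in $\OO'$. The function $\nu$ is continuous. Comparison with the Dirichlet eigenvalue of a ball on which $r$ has a strict sign shows that $\nu(s)\to-\infty$ as $s\to\pm\infty$. Since
$$
L[b+\nabla\log h_s^2]f=h_s^{-1}\big(-\Delta-b\cdot\nabla+(s+1)r-\nu(s)\big)(h_sf),
$$
the choice $\sigma=h_s^2$ gives the eigenvalue $\nu(s+1)-\nu(s)$. This continuous function of $s$ takes both signs.
\end{proof}

\begin{theorem}\label{thm:rev}
Assume that the problem is reversible. For all $g$ and $u_0$, as $T\to\infty$, either $u(T,\cdot)$ converges in $C^2(\bar\OO)$ to a stationary solution of \eqref{eq:HJB}, or it tends uniformly to $-\infty$.
\end{theorem}

\begin{proof}
Multiplying $u$ by $\gamma$, we may assume $H(p)=\frac12|p|^2$. For any smooth field $a$,
$$
\partial_Tu+L[b+a]u\le g+\tfrac12|a|^2.
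$$
Choose $a$ by Lemma \ref{lem:sign} with $\lambda_1(L[b+a])>0$. Comparison with a large multiple of the principal eigenfunction shows that $u$ is bounded from above.

Next choose $a$ with $\lambda_1(L[b+a])=-\rho<0$, and let $\psi>0$ be the eigenfunction. For $C$ large, $-(C+e^{\rho(T-T_0)})\psi$ is a supersolution of the same linear problem. Hence there is $R$ such that $u\to-\infty$ uniformly as soon as $\max u(T_0,\cdot)\le-R$ for some $T_0$.

The function $\phi=e^{-u/2}$ solves
\begin{equation}\label{eq:phi}
\partial_T\phi=\Delta\phi+b\cdot\nabla\phi+\tfrac12(ru-g)\phi,\qquad\partial_\eta\phi=0.
\end{equation}
Let $s=(4\|r\|_\infty)^{-1}$. At time $s$, the Neumann heat kernel of $\Delta+b\cdot\nabla$ lies between two positive constants. Thus, if $|u|\le K$ on $[T_0-s,T_0]\times\OO$, comparison in \eqref{eq:phi} gives
$$
\operatorname{osc}u(T_0,\cdot)\le2s(\|r\|_\infty K+\|g\|_\infty)+C\le K/2+C',
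$$
with $C'$ independent of $K$. If $u$ is unbounded, take $K$ large and let $T_0$ be the first time at which $\min u=-K$. Then $\max u(T_0,\cdot)\le-K/2+C'\le-R$, and $u\to-\infty$.

Assume now that $u$ is bounded. By parabolic regularity, $\{\phi(T)\}_{T\ge1}$ is precompact in $C^{2,1/2}(\bar\OO)$. Write $b=\nabla\Phi$ and let $\|\cdot\|$ be the norm of $L^2(e^\Phi dx)$. Equation \eqref{eq:phi} reads $\partial_T\phi=-\mathcal G(\phi)$, where $\mathcal G$ is the gradient, for this norm, of
$$
\mathcal E(\phi)=\int_\OO e^\Phi\Big(\tfrac12|\nabla\phi|^2+\tfrac r2\phi^2\log\phi+\tfrac{g-r}4\phi^2\Big).
$$
So any limit point $\phi_*>0$ satisfies $\mathcal G(\phi_*)=0$, and $\mathcal E(\phi(T))\downarrow\mathcal E(\phi_*)$.

We conclude with the argument of Simon \cite{simon}, which we recall for Neumann conditions. Let $P$ be the orthogonal projection on $\ker\mathcal G'(\phi_*)$. Near $\phi_*$, the map $\mathcal G_*(\phi)=\mathcal G(\phi)+P(\phi-\phi_*)$ is an analytic diffeomorphism from the Neumann subspace of $C^{2,1/2}$ to $C^{0,1/2}$. Set $\tilde\phi=\mathcal G_*^{-1}(P(\phi-\phi_*))$. Then $\mathcal G_*(\phi)-\mathcal G_*(\tilde\phi)=\mathcal G(\phi)$, and the left side is $(\mathcal G'(\phi_*)+P+V)(\phi-\tilde\phi)$ with $V$ a uniformly small potential. Hence $\|\phi-\tilde\phi\|_{H^2}\le C\|\mathcal G(\phi)\|$, which gives
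$$
\|\mathcal G(\tilde\phi)\|\le C\|\mathcal G(\phi)\|,\qquad|\mathcal E(\phi)-\mathcal E(\tilde\phi)|\le C\|\mathcal G(\phi)\|^2.
$$
The \L ojasiewicz inequality for the analytic function $\mathcal E\circ\mathcal G_*^{-1}$ on the finite dimensional range of $P$ now yields $\theta\in(0,\frac12]$ such that $|\mathcal E(\phi)-\mathcal E(\phi_*)|^{1-\theta}\le C\|\mathcal G(\phi)\|$ near $\phi_*$. While the orbit is in this neighborhood,
$$
\|\partial_T\phi\|\le-C\frac d{dT}\big(\mathcal E(\phi)-\mathcal E(\phi_*)\big)^\theta.
$$
The $L^2$ and $C^{2,1/2}$ topologies agree on the closure of the orbit. Therefore, once close enough to $\phi_*$, the orbit stays in the neighborhood, has finite length in $L^2$, and converges to $\phi_*$.
\end{proof}

\section{A spectral criterion for arbitrary dynamics}\label{sec:crit}

Any smooth $v$ with $\partial_\eta v=0$ is a stationary solution for the cost $g=F(v)$, and the linearized operator at $v$ is $L[b-\nabla H(\nabla v)]$. We now isolate what we need from such operators, in a form which survives rough approximations.

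Consider triples $(\sigma,S,\beta)$ of bounded measurable coefficients, where $\sigma$ is a scalar with a positive lower bound, $S$ is an antisymmetric matrix and $\beta$ is a vector. A triple defines an operator $L$ on $L^2(\OO)$, with compact resolvent, by
$$
\int\sigma(L\psi)\varphi=\int(\sigma\Id+S)\nabla\psi\cdot\nabla\varphi+\sigma(r\psi-\beta\cdot\nabla\psi)\varphi\qquad\text{for all }\varphi\in H^1(\OO).
$$
If $\sigma$ and $S$ are smooth and $S$ has compact support in $\OO$, then
\begin{equation}\label{eq:triple}
L=L\big[\beta+\sigma^{-1}(\nabla\sigma+\dv S)\big],\qquad(\dv S)_j=\textstyle\sum_i\partial_iS_{ij}.
\end{equation}
Taking real and imaginary parts in the definition, we see that the purely imaginary eigenvalues of $L$ are bounded in terms of $\|S/\sigma\|_\infty$, $\|\beta\|_\infty$ and $\|r\|_\infty$ only.

We say that triples converge if they are uniformly bounded, as is $1/\sigma$, and if $\sigma$ and $S$ converge in $L^1$ and $\beta$ converges weakly-$*$. Let $\Pi$ be the closed Euclidean unit ball of the real $n\times n$ matrices. A \emph{family} $(L^\pi)_{\pi\in\Pi}$ is given by triples which depend continuously on $\pi$ in this sense. Families $L_q$ converge to $L$ if the triples of $L_q^{\pi_q}$ converge to that of $L^\pi$ whenever $\pi_q\to\pi$.

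A family is \emph{$(n,\eps)$-good} if there are $\rho_0,\rho>0$ such that the following holds for all $\pi\in\Pi$.
\begin{itemize}
\item[(G1)] $L^\pi$ has no eigenvalue on the circle $|\lambda|=\rho_0$, and none on the imaginary axis outside this circle. The spectral projection of the enclosed eigenvalues is $Pf=\sum_{j=1}^n(\int fm_j)\psi_j$, where the real functions $\psi_j\in H^1$ and $m_j\in L^2$ are continuous in $\pi$ and $\int\psi_jm_k=\delta_{jk}$.
\item[(G2)] The matrix $\mathcal N(\pi)=(\int m_kL^\pi\psi_j)_{k,j}$ satisfies $|\mathcal N(\pi)-\rho\pi|<\rho/2$.
\item[(G3)] We have $|\int|\nabla\psi_j|^2m_j^+-1|<\eps$ and $\int|\nabla\psi_j|^2m_j^-<\eps$. Moreover $\int|\nabla\psi_i||\nabla\psi_j||m_k|<\eps$ unless $i=j=k$.
\end{itemize}
The functions $m_k/\sigma$ solve adjoint equations coupled only through the constant matrix $\mathcal N$. By Moser's iteration they are bounded in terms of their $L^2$ norms, $\mathcal N$ and the bounds on the triple. So (G3) makes sense. Goodness is a property of the operators, and not of the triples representing them.

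\begin{lemma}\label{lem:stab}
If families $L_q$ converge to an $(n,\eps)$-good family, then $L_q$ is $(n,\eps)$-good for $q$ large.
\end{lemma}

\begin{proof}
Consider converging triples. Let $K$ be large, $f_q\rightharpoonup f$ in $L^2$, and $(L_q+K)\psi_q=f_q$. Along a subsequence, $\psi_q$ converges to some $\psi$ weakly in $H^1$ and strongly in $L^2$. Testing with $\psi_q-\psi$ gives
$$
\int(\sigma_q\Id+S_q)\nabla\psi_q\cdot\nabla(\psi_q-\psi)\to0,
$$
so the convergence is strong in $H^1$. We may then pass to the limit in the drift term, and $(L+K)\psi=f$. This proves that the resolvents converge in the norm of operators from $L^2$ to $H^1$, at $-K$ and hence locally uniformly on the resolvent set of $L$.

As $\Pi$ is compact and the imaginary eigenvalues are uniformly bounded, the spectral conditions in (G1) persist. By Cauchy's formula, $P_q\to P$ and $L_qP_q\to LP$, uniformly in $\pi$. Take the basis $P_q\psi_j$ and its dual basis. The first converges in $H^1$. The second converges in $L^2$ and is bounded in $L^\infty$. Hence the quantities in (G2) and (G3) converge uniformly in $\pi$, and the strict inequalities persist.
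\end{proof}

We use the center manifold theorem in the following form \cite{henry,vi}. The space $E$ will be finite dimensional or a closed subspace of $L^p$ with $p$ even, so that smooth cut-offs are available.

\begin{lemma}\label{lem:cm}
Let $\mathcal B$ be a sectorial operator on $E$ with no spectrum on the imaginary axis, and let $E^\alpha$, $0\le\alpha<1$, be a fractional power space. Let $(f,h)$ be a $C^1$ map from $\{|y|\le R+1,\ \|z\|_{E^\alpha}\le1\}$ to $\R^n\times E$, bounded together with its derivative. For $\tau>0$ small, there is $Z:\{|y|\le R\}\to E^\alpha$ with $\|Z\|_{C^1}\le C\tau$, such that $(y,Z(y))$ solves
$$
\dot y=\tau f(y,z),\qquad\dot z+\mathcal Bz=\tau h(y,z)
$$
whenever $\dot y=\tau f(y,Z(y))$ and $|y|<R$. The constant $C$ and the threshold on $\tau$ depend only on $R$, the bounds on $(f,h)$ and the constants of the exponential dichotomy of $\mathcal B$.
\end{lemma}

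We can now prove the criterion.

\begin{lemma}\label{lem:crit}
Assume that for all $n\ge2$ and $\eps>0$ there is a smooth function $(\pi,x)\mapsto v^\pi(x)$, with $\partial_\eta v^\pi=0$, such that $L[b-\nabla H(\nabla v^\pi)]$ is $(n,\eps)$-good. Then every $C^1$ vector field is realizable.
\end{lemma}

\begin{proof}
The class of realizable fields is stable under $C^1_{loc}$ limits, multiplication by positive constants and smooth changes of coordinates. It also has the following property.

\smallskip
(SF) Suppose that $(y,z)\mapsto(f_\tau(y,z),-z/\tau+h_\tau(y,z))$ is realizable for all small $\tau>0$, that $f_\tau,h_\tau$ are bounded in $C^2_{loc}$, and that $f_\tau(\cdot,0)=Y$. Then $Y$ is realizable.
\smallskip

Indeed, realize this field with an error less than $\tau$ in $C^1$ on a large ball, multiply by $\tau$, and apply Lemma \ref{lem:cm} with $\mathcal B=\Id$. The field induced on the graph of $Z$, divided by $\tau$, tends to $Y$ in $C^1$.

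\emph{Step 1: reduction of the HJB equation.} Fix a good family. For $y\in\R^n$, set $\psi_y=\sum y_j\psi_j$ and
$$
Q^\pi_k(y)=\frac12\int\big(D^2H(\nabla v^\pi)\nabla\psi_y\cdot\nabla\psi_y\big)m_k.
$$
Let $c\in\R^n$ and let $\pi\mapsto M(\pi)$ be a continuous matrix valued map. We claim that $c+M(\pi_0)y-Q^{\pi_0}(y)$ is realizable for some $\pi_0\in\Pi$.

For $\tau$ small, (G2) shows that $\pi\mapsto\pi-(\mathcal N(\pi)+\tau M(\pi))/\rho$ maps $\Pi$ into itself. By Brouwer's theorem, there is $\pi_\tau$ with $\mathcal N(\pi_\tau)=-\tau M(\pi_\tau)$. Along a sequence $\tau\to0$, we have $\pi_\tau\to\pi_0$. Evaluate everything at $\pi_\tau$, and take
$$
g=F(v)+\tau^2\psi_c,\qquad u=v+\tau(\psi_y+z),\qquad Pz=0.
$$
The cost $g$ is smooth by elliptic regularity. Equation \eqref{eq:HJB} becomes
$$
\dot y=\tau\Big(c+M(\pi_\tau)y-\Big(\int\mathcal R_\tau m_k\Big)_k\Big),\qquad\dot z+Lz=-\tau(\Id-P)\mathcal R_\tau,
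$$
where $\mathcal R_\tau=\int_0^1(1-s)D^2H(\nabla v+s\tau p)p\cdot p\,ds$ is evaluated at $p=\nabla(\psi_y+z)$.

Apply Lemma \ref{lem:cm} in the kernel of $P$ in $L^q(\OO)$, with $q>d$ even and $\alpha$ such that $E^\alpha\subset C^1(\bar\OO)$. The dichotomy is given by (G1). Its constants are uniform, because $L^{\pi_\tau}-L^{\pi_0}$ is a first order operator whose coefficients tend to $0$ uniformly. We obtain the embedding $\Psi(y)=v+\tau(\psi_y+Z(y))$. The field induced on it, divided by $\tau$, converges in $C^1$ to $c+M(\pi_0)y-Q^{\pi_0}(y)$. The corresponding solutions are classical by parabolic regularity, and the claim is proved.

\emph{Step 2: quadratic fields.} Let $Y(y)=c_0+M_0y-Q_0(y)$ on $\R^m$, with $Q_0$ homogeneous of degree two. Take $n=m(m+1)$, and let $\iota:\R^m\to\R^n$ have as components the forms $\pm(y_i+y_j)$, $i\le j$. By (G3),
$$
Q^\pi_k(y)=q_ky_k^2+O(\eps)|y|^2,\qquad\frac1{2\Lambda}\le q_k\le\frac\Lambda2,
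$$
where the error depends only on $n$, $\Lambda$ and $\eps$. For any positive numbers $q_k$, the polynomials $\iota_k+q_k\iota_k^2$ span the polynomials of degree at most two without constant term. By compactness, so do the polynomials $\iota_k+Q^\pi_k\circ\iota$ when $\eps$ is small in terms of $m$ and $\Lambda$. Using a continuous right inverse, we find linear maps $J^\pi:\R^n\to\R^m$, continuous in $\pi$, with
$$
J^\pi\iota=\Id,\qquad J^\pi Q^\pi(\iota y)=Q_0(y).
$$
For each small $\tau>0$, apply Step 1 with $c=\iota c_0$ and $M(\pi)=\iota M_0J^\pi-\tau^{-1}(\Id-\iota J^\pi)$. Write the points of $\R^n$ as $\iota y+z$ with $z\in\ker J$, where $J=J^{\pi_0}$ and $Q=Q^{\pi_0}$. The realizable field that we obtain is
$$
\dot y=c_0+M_0y-JQ(\iota y+z),\qquad\dot z=-z/\tau-(\Id-\iota J)Q(\iota y+z).
$$
The point $\pi_0$ may depend on $\tau$, but $J$ and $Q$ stay bounded. By (SF), $Y$ is realizable.

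\emph{Step 3: all fields.} We argue by induction on the degree. A polynomial field $Y$ of degree $D\ge3$ can be written $Y(y)=\hat Y(y,y\otimes y)$, with $\hat Y$ of degree at most $D-1$. The system
$$
\dot y=\hat Y(y,\Xi),\qquad\dot\Xi=(y\otimes y-\Xi)/\tau
$$
has degree at most $D-1$, so it is realizable. In the coordinates $(y,z)$ with $z=\Xi-y\otimes y$, it has the form required in (SF). Hence $Y$ is realizable. Finally, polynomial fields are dense in $C^1_{loc}$.
\end{proof}

\section{The case of a non-gradient drift}\label{sec:drift}

In this section $b$ is not a gradient, and we construct good families of the form $L[b-\nabla w^\pi]$. The weight $e^{-w}$ will be concentrated on finitely many cells, weakly coupled through thin channels. We can tune each cell freely, but the couplings have a fixed sign, their asymmetry is dictated by $b$, and in the plane the channels cannot cross. We first overcome these constraints at the level of matrices.

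Consider the off-diagonal entries of an $N\times N$ matrix, $N\ge n$. We call them \emph{admissible} if there is a choice of the diagonal for which:
\begin{itemize}
\item[(a)] the indices $N,N-1,\dots,n+1$ can be removed in this order by Gaussian elimination, with non-zero pivots;
\item[(b)] the remaining $n\times n$ Schur complement $\Sigma$ is zero;
\item[(c)] the map from the diagonal to $\Sigma$ is a submersion at this point.
\end{itemize}
By the implicit function theorem, admissibility is an open condition. It is invariant under conjugation by positive diagonal matrices.

\begin{lemma}\label{lem:net}
For every $n\ge2$, there are smooth connected open sets $\OO_1,\dots,\OO_N\Subset\OO$ with disjoint closures, points $x_i\in\partial\OO_i$, and a simple graph on $\{1,\dots,N\}$, with the following properties. The function $r$ takes both signs in each $\OO_i$. The edges are drawn in $\OO$ as smooth embedded arcs between the points $x_i$. Apart from their endpoints, these arcs are disjoint and avoid the sets $\bar\OO_l$. Finally, if $\theta_{ij}$ is the circulation of $b$ along the edge from $x_i$ to $x_j$, the entries
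\begin{equation}\label{eq:entries}
M_{ij}=-e^{\theta_{ij}/2}\ \text{ if $ij$ is an edge},\qquad M_{ij}=0\ \text{ for the other }i\ne j,
\end{equation}
are admissible.
\end{lemma}

\begin{proof}
Some closed polygon in $\OO$ has non-zero circulation. After putting it in general position and splitting it at its self-intersections, we may assume that it is simple. Pushing out two thin fingers, which changes the circulation arbitrarily little, we make it meet $\{r>0\}$ and $\{r<0\}$. After rounding, we have a smooth embedded loop $\Gamma:\R/\mathbb Z\to\OO$ with circulation $\Theta\ne0$, on which $r$ takes both signs.

We first work in the annulus $\mathbb A=\R/\mathbb Z\times(-1,1)$, with coordinates $(s,y)$. There we compute circulations with the closed form $\varpi=b(\Gamma(s))\cdot\Gamma'(s)\,ds$, whose period is $\Theta$. Choose $n$ points $x_1,\dots,x_n$. For each $i<j$, draw four immersed paths from $x_i$ to $x_j$: two with some circulation $\theta$, and two with circulation $\theta+\Theta$. Put all paths in general position, and place a vertex in the interior of each of them, away from the crossings.

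\emph{Crossings.} In a small disc around each crossing, put a vertex $o$ at the crossing and one vertex on each of the four branches, say $p_1,\dots,p_4$ in cyclic order. In the sector between $p_l$ and $p_{l+1}$, add a vertex $o_l$ joined to both. We obtain an embedded simple graph, to which we attach the entries \eqref{eq:entries}.

Give $o$ the diagonal entry $1$ and each $o_l$ the diagonal entry $-1$. The form $\varpi$ is exact in the disc, so the circulation $\theta_{pp'}$ inside the disc does not depend on the route. Eliminating $o$ adds $-e^{\theta_{pp'}/2}$ to the entry of every pair $p\ne p'$ among the $p_l$. Eliminating the $o_l$ cancels this contribution for consecutive pairs. Only the pairs $p_1p_3$ and $p_2p_4$ are left, with the entries that they would have if the two branches did not meet. The diagonal entries at the $p_l$ are shifted by constants, which is harmless.

\emph{Paths.} After these eliminations, each path is a chain of vertices which communicates with the rest only through its ends $x_i,x_j$. Let $C$ be the tridiagonal block of its interior vertices, and $\theta$ its circulation. Eliminating these vertices adds
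$$
-(\det C)^{-1}\big(e^{\theta/2},e^{-\theta/2}\big)
$$
to the pair of entries $(ij,ji)$, and otherwise only changes diagonal entries. By choosing the diagonal of $C$, we can prescribe any non-zero pivots. For each couple of paths with the same ends and circulation, take $\det C=1$ for one and $\det C=-1$ for the other. Then choose the diagonal entries at $x_1,\dots,x_n$ so that $\Sigma=0$.

Varying the last pivot of each chain moves $(\Sigma_{ij},\Sigma_{ji})$ in the directions $(e^{\theta/2},e^{-\theta/2})$ and $(e^{(\theta+\Theta)/2},e^{-(\theta+\Theta)/2})$. These are independent because $\Theta\ne0$. The diagonal of $\Sigma$ is moved by the entries at $x_1,\dots,x_n$. Hence (a), (b) and (c) hold, once the vertices are numbered in the reverse order of elimination.

\emph{Cells.} Bend the edges near each vertex so that they leave it within a narrow cone. On the opposite side, attach a small closed disc which meets the graph only at this vertex. Mark two interior points in each disc. There is a compactly supported diffeomorphism of $\mathbb A$, isotopic to the identity, which sends these marked points into $\{r\circ\Gamma>0\}$ and $\{r\circ\Gamma<0\}$ respectively. It changes $\varpi$ by an exact form, so it only conjugates the matrix by a positive diagonal one.

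Finally, embed $\mathbb A$ in $\OO$ by $(s,y)\mapsto\Gamma(s)+\delta y\,\nu(s)$, where $\nu$ is a smooth unit normal field. The pull-back of $b$ tends uniformly to $\varpi$ as $\delta\to0$. So for small $\delta$ the true circulations give admissible entries, and $r$ takes both signs on each disc. If $d=2$, the discs are the cells. If $d\ge3$, we thicken them slightly in the directions normal to the annulus.
\end{proof}

Let $U=\OO\setminus\bigcup\bar\OO_i$, and let $H_0$ be the space of functions of $H^1(\OO)$ which vanish on the cells. For a weight $\sigma$ defined on a subset of $\OO$, write
$$
a_\sigma(\psi,\varphi)=\int\sigma\big(\nabla\psi\cdot\nabla\varphi+(r\psi-b\cdot\nabla\psi)\varphi\big),
$$
the integral being over that subset. By Lemma \ref{lem:sign}, each cell carries a smooth weight $\sigma_i>0$ for which the principal eigenvalue is $0$. By the Krein-Rutman theorem, this eigenvalue is algebraically simple and the other ones have positive real parts. There are smooth positive functions $\psi^i,\varphi^i$ on $\bar\OO_i$ such that
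$$
a_{\sigma_i}(\psi^i,\cdot)=a_{\sigma_i}(\cdot,\varphi^i)=0,\qquad\psi^i(x_i)=\varphi^i(x_i)=1.
$$
We extend them by $0$ to the other cells. Since $r\not\equiv0$ in $\OO_i$, the function $\psi^i$ is not constant, and
$$
q_i:=\int\sigma_i|\nabla\psi^i|^2\varphi^i>0.
$$
The next lemma provides the channels.

\begin{lemma}\label{lem:chan}
There is a smooth weight $\omega>0$ on $\bar U$ such that
\begin{equation}\label{eq:coer}
a_\omega(f,f)\ge\int_U\omega\big(\tfrac14|\nabla f|^2+f^2\big)\qquad\text{for all }f\in H_0,
\end{equation}
and such that the off-diagonal entries $M_{ij}=a_\omega(\hat\psi^j,\hat\varphi^i)$ are admissible. Here $\hat\psi^j$ is the $H^1$ extension of $\psi^j$ to $\OO$ for which $a_\omega(\hat\psi^j,\cdot)=0$ on $H_0$, and $\hat\varphi^i$ is any extension of $\varphi^i$.
\end{lemma}

\begin{proof}
Let $K=2\|b\|_\infty^2+4\|r\|_\infty+4$. Inequality \eqref{eq:coer} follows from $\int\omega|\nabla f|^2\ge K\int\omega f^2$ on $H_0$. We construct weights which satisfy this Poincar\'e inequality with the constant $2K$.

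Modify the edges near their ends, so that they reach the cells orthogonally, at distinct points. We do this so close to the points $x_i$ that the entries \eqref{eq:entries}, multiplied by the values of $\varphi^i$ and $\psi^j$ at the new endpoints, are still admissible.

Around an edge $e$ of length $l$, take coordinates $(s,y)\in[0,l]\times\R^{d-1}$ which are orthonormal along $y=0$, and such that $\{s=0\}$ and $\{s=l\}$ lie in the boundaries of the two cells. On the tube $|y|<\delta$, put the weight $\omega_e(s)=c_ee^{ks}$, divided by the volume of $\{|y|<\delta\}$. Since $\int e^{ks}f'^2\ge\frac{k^2}4\int e^{ks}f^2$ for $f\in H^1_0(0,l)$, this weight satisfies the Poincar\'e inequality when $k$ is fixed large and $\delta$ is small.

Next let $h>0$ solve $-\Delta h+2Kh=\zeta$ in $\OO$ with Neumann conditions, where $\zeta\ge0$ is a non-zero smooth function supported in a cell. For $f\in H_0$,
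$$
\int h^2|\nabla f|^2=\int|\nabla(hf)|^2+\int h\Delta h\,f^2\ge2K\int h^2f^2.
$$
Let $\omega^\delta$ be the sum of $\delta h^2$ and of the weights of the tubes. Its total mass is bounded. Comparing $\hat\psi^j$ with a fixed smooth extension, we deduce from \eqref{eq:coer} that $\int\omega^\delta(|\nabla\hat\psi^j|^2+|\hat\psi^j|^2)$ is bounded.

Thus, along a subsequence $\delta\to0$, on each tube the averages in $y$ of $\hat\psi^j$ converge weakly in $H^1(0,l)$ to some $\psi$, and those of $\nabla_y\hat\psi^j$ converge weakly in $L^2$ to some $Z$. Let $b_s$ and $b_y$ be the components of $b$ along the edge. For every smooth $f$,
$$
a_{\omega^\delta}(\hat\psi^j,f)\to\sum_e\int_0^l\omega_e\big(\psi'\partial_sf+Z\cdot\nabla_yf+(r\psi-b_s\psi'-b_y\cdot Z)f\big)\Big|_{y=0}ds,
$$
since $\delta h^2$ contributes $O(\sqrt\delta)$. The limit is zero if $f$ vanishes on the cells. Taking $f=y_m\chi(s)$ near an edge, with $\chi\in C_c^\infty(0,l)$, gives $Z=0$. Taking $f=\chi(s)$ then gives
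\begin{equation}\label{eq:ode}
(\omega_e\psi')'+\omega_eb_s\psi'=r\omega_e\psi.
\end{equation}
The boundary values of $\psi$ are those of $\psi^j$. Integrating by parts, we find $M_{ij}\to\sum_e[\omega_e\psi'\hat\varphi^i]_0^l$. For $i\ne j$, only an edge joining $i$ and $j$ can contribute.

Orient this edge from $i$ to $j$, and let $\chi_0,\chi_1$ solve \eqref{eq:ode} with boundary values $(1,0)$ and $(0,1)$. Up to the values of $\varphi$ and $\psi$ at the endpoints, the limits of $M_{ij}$ and $M_{ji}$ are $-\omega_e(0)\chi_1'(0)$ and $\omega_e(l)\chi_0'(l)$. By coercivity, $\chi_1$ has no zero in $(0,l]$, so $\chi_1'(0)>0$. The Wronskian $\omega_ee^{\int_0^sb_s}(\chi_0\chi_1'-\chi_1\chi_0')$ is constant, whence
$$
\omega_e(0)\chi_1'(0)=-e^{\theta_{ij}}\omega_e(l)\chi_0'(l).
$$
We can therefore choose $c_e>0$ so that the two limits are $-e^{\theta_{ij}/2}$ and $-e^{\theta_{ji}/2}$. The entries are then admissible for some small $\delta$.

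It remains to approximate $\omega^\delta$ in $L^1$ by smooth weights with the same upper and lower bounds. The best Poincar\'e constant converges, by the compactness of $H^1\subset L^2$, and the functions $\hat\psi^j$ converge in $H^1$. So both conclusions persist.
\end{proof}

We now assemble the cells and the channels.

\begin{lemma}\label{lem:good}
If $b$ is not a gradient, then for all $n\ge2$ and $\eps>0$ there is a smooth function $(\pi,x)\mapsto w^\pi(x)$ such that $L[b-\nabla w^\pi]$ is $(n,\eps)$-good.
\end{lemma}

\begin{proof}
Set $\sigma_i'=-\sigma_i\psi^i/q_i$. From $a_{f\sigma_i}(\psi^i,\varphi^i)=a_{\sigma_i}(\psi^i,f\varphi^i)-\int\sigma_i\varphi^i\nabla\psi^i\cdot\nabla f$, we get $a_{\sigma_i'}(\psi^i,\varphi^i)=1$. For $\kappa\in(0,\infty)^N$, $s\in\R^N$ and $\delta>0$ small, let $L$ be the operator of the triple $(\sigma,0,b)$, where
$$
\sigma=\kappa_i\sigma_i+\delta s_i\sigma_i'\ \text{ in }\OO_i,\qquad\sigma=\delta\omega\ \text{ in }U.
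$$
Let $M$ be the full matrix $(a_\omega(\hat\psi^j,\hat\varphi^i))_{i,j}$ and $M(s)=M+\operatorname{diag}(s)$. Choose $s^0$ such that $M^0=M(s^0)$ satisfies (a), (b), (c). Its right and left kernels have bases $\xi^j$ and $\xi^{*j}$, $1\le j\le n$, whose first $n$ coordinates form the canonical basis. We have $\partial_{s_l}\Sigma_{kj}=\xi^{*k}_l\xi^j_l$. By (c), these $N$ matrices span all $n\times n$ matrices.

\emph{Step 1: choice of $\kappa$.} Let $\mu$ be the diagonal matrix with entries $\mu_i=\kappa_i\int\sigma_i\psi^i\varphi^i$. Let $M''$ be the block of $M^0$ with indices larger than $n$. There is a positive diagonal matrix $D$ such that $DM''$ has no eigenvalue on the imaginary axis. Indeed, as in \cite{ff}, add the indices one at a time in the order of elimination, each with a very small entry of $D$. The previous eigenvalues move little. The new one is small and simple, hence real, and it is not zero by (a).

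Take $\kappa_i=1$ for $i\le n$, and choose the other $\kappa_i$ so that the corresponding block of $\mu$ is $\kappa_0D^{-1}$. As $\kappa_0\to0$, the matrix $\kappa_0\mu^{-1}M^0$ converges to a block triangular matrix with diagonal blocks $0$ and $DM''$. So for small $\kappa_0$, it has $N-n$ eigenvalues off the imaginary axis. As its kernel has dimension $n$, the polynomial $\det(M^0-z\mu)$ has a zero of order exactly $n$ at $0$, and no other imaginary zero.

\emph{Step 2: the spectrum as $\delta\to0$.} A number $\lambda$ is an eigenvalue of $L$ when the form $a_\sigma(\psi,\varphi)-\lambda\int\sigma\psi\varphi$ is degenerate. For $\operatorname{Re}\lambda<1$, inequality \eqref{eq:coer} allows us to solve the equation in $U$ in terms of the values on the cells. We are left with a form on $H^1(\bigcup\OO_i)$, namely
$$
\sum_i\kappa_i\Big(a_{\sigma_i}(\psi,\varphi)-\lambda\int\sigma_i\psi\varphi\Big)+\delta\,\mathcal S_{\lambda,s}(\psi,\varphi).
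$$
Here $\mathcal S_{\lambda,s}$ is a bounded form, independent of $\delta$, holomorphic in $\lambda$ and affine in $s$, and $\mathcal S_{0,s}(\psi^j,\varphi^i)=M(s)_{ij}$.

This is a regular perturbation of the decoupled cells. The imaginary eigenvalues of $L$ are bounded independently of $\delta$, so they tend to $0$ with $\delta$. Near $0$, perform the Lyapunov-Schmidt reduction on the $\psi^j$ and $\varphi^i$, using the spectral complements of the decoupled problem. The eigenvalues, with their algebraic multiplicities, are the zeros of the determinant of an $N\times N$ matrix
$$
\mathcal F(\lambda,s)=\delta M(s)-\lambda\mu+O(\delta^2+\delta|\lambda|).
$$
The estimate holds locally uniformly in $s$, and also for the derivatives in $s$. In particular, all these zeros are $O(\delta)$.

By (c) and the implicit function theorem, there is $s^\delta\to s^0$ for which the Schur complement of $\mathcal F(0,s^\delta)$ vanishes. For $s=s^\delta$, the kernel of $L$ has dimension $n$. Since $\delta^{-1}\mathcal F(\delta z,s^\delta)\to M^0-z\mu$ locally uniformly in $z$, Step 1 and Rouch\'e's theorem show that $0$ has algebraic multiplicity $n$ and that $L$ has no other imaginary eigenvalue.

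\emph{Step 3: the eigenfunctions.} The reduction provides bases $\psi_j$ and $\varphi_k$ of the right and left kernels of $a_\sigma$ which converge in $H^1(\OO)$. On the cell $\OO_l$, their limits are $\xi^j_l\psi^l$ and $\xi^{*k}_l\varphi^l$.

The $\varphi_k$ are also bounded uniformly in $\delta$. Indeed, they solve a transmission problem with smooth data, so they are smooth up to the interfaces from both sides \cite{lu}. Let $A_{in}$ and $A_{out}$ be their $C^{2,1/2}$ norms on the cells and on $U$. Schauder's estimate in $U$, with Dirichlet data on the interfaces, gives $A_{out}\le C(A_{in}+1)$. In the cells, the conormal data are $\delta$ times those coming from $U$, so $A_{in}\le C(\delta A_{out}+1)$. The bound follows for small $\delta$.

Consequently, as $\delta\to0$, the set $U$ contributes nothing to the following integrals, and
$$
\int\sigma\psi_j\varphi_k\to\sum_l\mu_l\xi^j_l\xi^{*k}_l,\qquad
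\int\sigma|\nabla\psi_i||\nabla\psi_j|\varphi_k^\pm\to\sum_l\kappa_lq_l|\xi^i_l\xi^j_l|(\xi^{*k}_l)^\pm.
$$
As $\kappa_0\to0$, only the terms $l\le n$ survive. The first sum tends to $\mu_j\delta_{jk}$. The second tends to $q_j$ if $i=j=k$ and the sign is $+$, and to $0$ otherwise. Multiply $\psi_j$ by $\mu_j/q_j$, and let $(m_k)$ be the dual basis in the span of the $\sigma\varphi_k$. Then (G3) holds at $s=s^\delta$, if we fix first $\kappa_0$ and then $\delta$ small enough.

\emph{Step 4: the parameter.} For $s$ near $s^\delta$, let $\mathcal N(s)$ be the matrix of $L$ on the spectral subspace issued from the kernel, in the basis obtained by projecting the $\psi_j$. It is smooth in $s$ and vanishes at $s^\delta$. Up to changes of bases which do not depend on $l$, the derivative $\partial_{s_l}\mathcal N(s^\delta)$ is the matrix
$$
\big(\delta\,a_{\sigma_l'}(\psi_j,\varphi_k)\big)_{k,j}=\delta\big(\xi^{*k}_l\xi^j_l+o(1)\big)_{k,j},
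$$
written with the bases of the beginning of Step 3. So $\mathcal N$ is a submersion at $s^\delta$ when $\delta$ is small. For small $\rho$, we can thus choose a smooth map $\pi\mapsto s(\pi)$, close to $s^\delta$, with $\mathcal N(s(\pi))=\rho\pi$. Conditions (G1) and (G3) hold by continuity, so the corresponding family $(\sigma^\pi,0,b)$ is good.

Extend $\sigma^\pi$ by a positive constant outside $\OO$ and mollify it in $x$. By Lemma \ref{lem:stab}, the family remains good. By \eqref{eq:triple}, it is $L[b-\nabla w^\pi]$ with $w^\pi=-\log\sigma^\pi$.
\end{proof}

\section{More general costs of control}\label{sec:general}

It remains to produce good families with drifts $b-\nabla H(\nabla v)$, even when $b$ is a gradient. We do so by adding fast oscillations to $v$. In this section $n$ and $\eps$ are fixed, and ``smooth'' means smooth in $(\pi,x)$. The first lemma is a ratchet effect: if the cost of control is anisotropic, oscillating gradients generate any effective drift.

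\begin{lemma}\label{lem:ratchet}
Let $A$ be a symmetric positive definite matrix which is not a multiple of $\Id$. If $\beta^\pi$ is smooth and $L[\beta^\pi]$ is good, then there is a smooth $w^\pi$ such that $L[b-A\nabla w^\pi]$ is good.
\end{lemma}

\begin{proof}
Use coordinates in which $A=\operatorname{diag}(a_1,\dots,a_d)$. Let $\chi(y)$ be a $2\pi$-periodic trigonometric polynomial with zero mean, and denote means by a bar. For small $\tau$, there is a unique periodic $\varrho$ of mean $1$ such that
$$
\mathcal J=\tau\varrho A\nabla\chi-\nabla\varrho
$$
is divergence free. It is analytic in $\tau\chi$, and $\varrho=1+\tau\varrho_1+\tau^2\varrho_2+O(\tau^3)$, where
$$
\Delta\varrho_1=\dv(A\nabla\chi),\qquad\Delta\varrho_2=\dv(\varrho_1A\nabla\chi).
$$
The function $\varrho_1$ is obtained from $\chi$ by the even Fourier multiplier $Ak\cdot k/|k|^2$. Hence $\overline{\varrho_1A\nabla\chi}=0$, and
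$$
\bar{\mathcal J}=\tau^3\mathcal V(\chi)+O(\tau^4),\qquad\mathcal V(\chi):=\overline{\varrho_2A\nabla\chi}.
$$

Let us compute $\mathcal V$ for $\chi=\cos y_i\cos y_j+s\sin2y_i$. By evenness in $y_j$, it is parallel to $e_i$. We have $\varrho_1=\frac{a_i+a_j}2\cos y_i\cos y_j+a_is\sin2y_i$. The function $\Xi=-\frac12\sin y_i\cos y_j+\frac s2\cos2y_i$ solves $-\Delta\Xi=\partial_i\chi$, so that $\mathcal V_i=a_i\overline{\varrho_1A\nabla\chi\cdot\nabla\Xi}$. Now
$$
A\nabla\chi\cdot\nabla\Xi=\tfrac14\sin2y_i\,(a_i\cos^2y_j-a_j\sin^2y_j)-a_is\cos3y_i\cos y_j-a_is^2\sin4y_i,
$$
and therefore
$$
\mathcal V(\chi)=\frac{a_i^2(a_i-a_j)}{16}\,s\,e_i.
$$

For each $i$, pick $j(i)$ with $a_{j(i)}\ne a_i$, and let
$$
\chi=\sum_i\big(\cos(10^iy_i)\cos(10^iy_{j(i)})+s_i\sin(2\cdot10^iy_i)\big).
$$
Three frequencies of $\chi$ can add up to zero only if they come from the same term of the sum. So $\mathcal V$ is additive over these terms, and the $i$-th one contributes $10^ia_i^2(a_i-a_{j(i)})s_ie_i/16$. We can thus choose smooth $s_i(\pi,x)$ such that $\mathcal V(\chi)=\beta^\pi(x)-b(x)$.

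By Lemma \ref{lem:stab}, there is $\zeta\in C_c^\infty(\OO;[0,1])$ such that $L[b+\zeta^3(\beta^\pi-b)]$ is good. Replace $\chi$ by $\zeta(x)\chi$, so that $\varrho$ and $\mathcal J$ depend smoothly on $(\pi,x,y)$. Set
$$
\tilde S_{ij}=\partial_{y_i}\Delta_y^{-1}(\mathcal J_j-\bar{\mathcal J}_j)-\partial_{y_j}\Delta_y^{-1}(\mathcal J_i-\bar{\mathcal J}_i).
$$
Then $\dv_y\tilde S=\mathcal J-\bar{\mathcal J}$. Both $\varrho-1$ and $\tilde S$ are $O(\tau)$, with their derivatives in $x$, and vanish where $\zeta$ does. Define $w^\pi$, $\sigma$ and $S$ by evaluating $-\tau\chi$, $\varrho$ and $\tilde S$ at $y=x/\tau^3$. We find
$$
-\sigma A\nabla w^\pi-\nabla\sigma=\tau^{-3}\mathcal J+O(\tau)=\dv S+\zeta^3(\beta^\pi-b)+O(\tau).
$$
By \eqref{eq:triple}, $L[b-A\nabla w^\pi]$ is the operator of a triple $(\sigma,S,b+\zeta^3(\beta^\pi-b)+O(\tau))$. These triples converge to $(1,0,b+\zeta^3(\beta^\pi-b))$ as $\tau\to0$, and Lemma \ref{lem:stab} applies.
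\end{proof}

The second lemma relaxes the relation between $\nabla v$ and the feedback. Let $\mathcal K\subset\R^d\times\R^d$ be the closed convex hull of the graph of $\nabla H$.

\begin{lemma}\label{lem:relax}
Let $w^\pi$ and $h^\pi$ be smooth, with $(\nabla w^\pi,h^\pi)\in\mathcal K$ on $\Pi\times\bar\OO$. If $L[b-h^\pi]$ is good, then there is a smooth $v^\pi$, with $\partial_\eta v^\pi=0$, such that $L[b-\nabla H(\nabla v^\pi)]$ is good.
\end{lemma}

\begin{proof}
For scalar functions, every probability measure on $\R^d$ with finite support is a laminate. It is thus a weak limit of the distributions of uniformly bounded fields $p+\nabla\chi$ on the unit cube, where $p$ is its barycenter and $\chi$ is smooth and periodic; see \cite{muller}. Recall that $\nabla H$ is Lipschitz. It follows that for $(p,h)\in\mathcal K$ and $\delta>0$, there is a smooth periodic $\chi$ with $|\overline{\nabla H(p+\nabla\chi)}-h|<\delta$. The same $\chi$ works for nearby pairs.

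By compactness, there are periodic functions $\chi_1,\dots,\chi_q$ and a smooth partition of unity $\vartheta_l(\pi,x)$ such that
$$
\tilde h^\pi=\sum_l\vartheta_l\,\overline{\nabla H(\nabla w^\pi+\nabla\chi_l)}
$$
is uniformly within $\delta$ of $h^\pi$. By Lemma \ref{lem:stab}, we can fix $\delta$ such that $L[b-\tilde h^\pi]$ is good.

Cut $\R/\mathbb Z$ into consecutive intervals of lengths $\vartheta_l(\pi,x)$. Approximate their indicator functions in $L^1(\OO\times\R/\mathbb Z)$, uniformly in $\pi$, by smooth functions $\zeta_l(\pi,x,s)\in[0,1]$ which have disjoint supports and vanish for $x$ near $\partial\OO$. Also modify $w^\pi$ in a thin boundary layer, keeping its gradient bounded independently of the thickness, into a smooth $\tilde w^\pi$ with $\partial_\eta\tilde w^\pi=0$. For this, it suffices to add $\partial_\eta w^\pi$ times a cut-off of the distance to $\partial\OO$. Then
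$$
\hat h^\pi=\int_0^1\overline{\nabla H\Big(\nabla\tilde w^\pi+\sum_l\zeta_l(\pi,x,s)\nabla\chi_l\Big)}\,ds
$$
tends to $\tilde h^\pi$ boundedly and in $L^1$, uniformly in $\pi$. So we may fix these approximations such that $L[b-\hat h^\pi]$ is good. Finally, set
$$
v^\pi(x)=\tilde w^\pi(x)+\tau^2\sum_l\zeta_l(\pi,x,x_1/\tau)\,\chi_l(x/\tau^2).
$$
Then $\partial_\eta v^\pi=0$ and $\nabla v^\pi=\nabla\tilde w^\pi+\sum_l\zeta_l\nabla\chi_l(x/\tau^2)+O(\tau)$. Averaging over the two separated scales, we get $\nabla H(\nabla v^{\pi_\tau})\rightharpoonup\hat h^\pi$ weakly-$*$ whenever $\tau\to0$ and $\pi_\tau\to\pi$. Lemma \ref{lem:stab} concludes the proof.
\end{proof}

We are ready to prove the main result.

\begin{theorem}\label{thm:main}
Assume that the problem is not reversible. Then, for every $k\ge1$, every $C^1$ vector field on $\R^k$ is realizable.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:crit}, it is enough to verify the hypothesis of Lemma \ref{lem:relax} for all $n$ and $\eps$.

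Let $\mathcal C$ be the recession cone of $\mathcal K$. Then $\mathcal K+\mathcal C\subset\mathcal K$, and $0\in\mathcal K$. Along a sequence $R\to\infty$, the maps $R^{-1}\nabla H(R\,\cdot)$ converge locally uniformly to a map $G$, whose graph lies in $\mathcal C$. This map is a Lipschitz and strongly monotone gradient. Hence it is onto, and at some point it has a derivative $A$ which is symmetric and positive definite. The graph of $A$ lies in the linear span of $\mathcal C$.

The second projection maps $\mathcal C$ onto $\R^d$. A linear map sends the relative interior of a convex set onto the relative interior of its image, so the relative interior of $\mathcal C$ contains a point $(p_0,0)$. Since $\mathcal C$ is a cone,
\begin{equation}\label{eq:cone}
(Rp_0+p,\,Ap)\in\mathcal C\quad\text{for all $p$ in a given bounded set, if $R$ is large enough.}
\end{equation}

Suppose first that $A$ is not a multiple of $\Id$. Lemma \ref{lem:good}, applied to any non-gradient field in place of $b$, gives a good family $L[\beta^\pi]$. Lemma \ref{lem:ratchet} then gives a good family $L[b-A\nabla w^\pi]$. By \eqref{eq:cone}, Lemma \ref{lem:relax} applies to the function $w^\pi+Rp_0\cdot x$ and to $h^\pi=A\nabla w^\pi$.

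Suppose now that $A=\gamma\Id$. We choose $p_1\in\R^d$ and a smooth $s:\bar\OO\to[0,1]$ such that
$$
b'=b-se\ \text{ is not a gradient, where }e=\nabla H(p_1)-\gamma p_1.
$$
If $b$ is not a gradient, take $s=0$. Otherwise, as the problem is not reversible, there is $p_1$ with $e\ne0$, and we take for $s$ a non-zero function with compact support in $\OO$. Since $d\ge2$, the field $se$ is not a gradient.

Lemma \ref{lem:good}, applied to $b'$, gives a good family $L[b-h^\pi]$ with $h^\pi=se+\nabla w^\pi$. With $p=\gamma^{-1}\nabla w^\pi-sp_1$ and $R$ large,
$$
\big(Rp_0+\gamma^{-1}\nabla w^\pi,\ h^\pi\big)=s\big(p_1,\nabla H(p_1)\big)+(Rp_0+p,\gamma p)\in\mathcal K+\mathcal C\subset\mathcal K.
$$
Lemma \ref{lem:relax} applies to the function $\gamma^{-1}w^\pi+Rp_0\cdot x$ and to $h^\pi$.
\end{proof}

Together, the two theorems answer the question raised in the introduction.

\begin{corollary}\label{cor}
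The limit of $u(T,x)$ as $T\to\infty$ exists in $[-\infty,+\infty]$ for all $g$, $u_0$ and $x$ if and only if the problem is reversible. If it is not, there are smooth $g$ and $u_0$ for which $u$ is positive, and periodic but not constant in $T$. More generally, for any compact hyperbolic invariant set of a smooth flow on $\R^k$, there is a smooth $g$ for which \eqref{eq:HJB} has an orbit equivalent invariant set made of positive functions.
\end{corollary}

\begin{proof}
Compact hyperbolic sets, such as hyperbolic cycles and suspended horseshoes, persist up to orbit equivalence under $C^1$-small perturbations of the vector field. By Theorem \ref{thm:main}, they occur in \eqref{eq:HJB} if the problem is not reversible. The corresponding solutions are defined for all $T\in\R$, so they are smooth and can serve as terminal costs. Replacing $g$ by $g+Cr$ replaces $u$ by $u+C$, which makes them positive for large $C$. The converse is Theorem \ref{thm:rev}.
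\end{proof}

Finally, when $H(p)=\frac12|p|^2$, the function $u-u_0$ solves \eqref{eq:HJB} with drift $b-\nabla u_0$, running cost $g-F(u_0)$ and zero initial datum. Hence, after a non-gradient drift is modified by a suitable gradient, periodic and chaotic values also occur with no terminal cost at all.

\begin{thebibliography}{99}
\bibitem{bll} C. Bertucci, J.-M. Lasry and P.-L. Lions, \emph{The equilibrium price of bubble assets}, arXiv:2505.15578.
\bibitem{bll2} C. Bertucci, J.-M. Lasry and P.-L. Lions, \emph{Infinite horizon stochastic optimal control with sign-changing discount factor}, arXiv:2607.13547.
\bibitem{bm} M. Boldrin and L. Montrucchio, \emph{On the indeterminacy of capital accumulation paths}, J. Econom. Theory 40 (1986), 26--39.
\bibitem{bony} J.-F. Bony and L. Michel, \emph{Real diffusion with complex spectral gap}, arXiv:2310.04203.
\bibitem{cdv} Y. Colin de Verdi\`ere, \emph{Construction de laplaciens dont une partie finie du spectre est donn\'ee}, Ann. Sci. \'Ecole Norm. Sup. 20 (1987), 599--615.
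\bibitem{dp} E. N. Dancer and P. Pol\'a\v cik, \emph{Realization of vector fields and dynamics of spatially homogeneous parabolic equations}, Mem. Amer. Math. Soc. 140 (1999), no. 668.
\bibitem{df} C. De Coster and A. J. Fern\'andez, \emph{Existence and multiplicity for an elliptic problem with critical growth in the gradient and sign-changing coefficients}, arXiv:1909.04962.
\bibitem{ff} M. E. Fisher and A. T. Fuller, \emph{On the stabilization of matrices and the convergence of linear iterative processes}, Proc. Cambridge Philos. Soc. 54 (1958), 417--425.
\bibitem{henry} D. Henry, \emph{Geometric theory of semilinear parabolic equations}, Lecture Notes in Math. 840, Springer, 1981.
\bibitem{hirsch} M. W. Hirsch, \emph{Stability and convergence in strongly monotone dynamical systems}, J. Reine Angew. Math. 383 (1988), 1--53.
\bibitem{jyz} L. Jin, J. Yan and K. Zhao, \emph{On the inhomogeneous discounted Hamilton-Jacobi equations}, arXiv:2605.05670.
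\bibitem{lu} O. A. Ladyzhenskaya and N. N. Ural'tseva, \emph{Linear and quasilinear elliptic equations}, Academic Press, 1968.
\bibitem{muller} S. M\"uller, \emph{Variational models for microstructure and phase transitions}, in Lecture Notes in Math. 1713, Springer, 1999, 85--210.
\bibitem{ps} M. L. Pasinato and B. Sirakov, \emph{A priori estimates and exact solvability for non-coercive stochastic control equations}, arXiv:2601.13444.
\bibitem{pol} P. Pol\'a\v cik, \emph{High-dimensional $\omega$-limit sets and chaos in scalar parabolic equations}, J. Differential Equations 119 (1995), 24--53.
\bibitem{pr} M. Prizzi and K. P. Rybakowski, \emph{Complicated dynamics of parabolic equations with simple gradient dependence}, Trans. Amer. Math. Soc. 350 (1998), 3119--3130.
\bibitem{simon} L. Simon, \emph{Asymptotics for a class of non-linear evolution equations, with applications to geometric problems}, Ann. of Math. 118 (1983), 525--571.
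\bibitem{vak} S. A. Vakulenko, \emph{Dissipative systems generating any structurally stable chaos}, Adv. Differential Equations 5 (2000), 1139--1178.
\bibitem{vi} A. Vanderbauwhede and G. Iooss, \emph{Center manifold theory in infinite dimensions}, Dynamics Reported (N.S.) 1, Springer, 1992, 125--163.
\bibitem{wyz} K. Wang, J. Yan and K. Zhao, \emph{Chaos in contact Hamilton-Jacobi equations}, arXiv:2612.49613.
\end{thebibliography}

\end{document}
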